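# Universality and Complexity of Local Minima in Low-Rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Monteiro showed that, once the rank bound $r$ is large enough, a nonoptimal local minimum of a low-rank semidefinite program must lie inside a face on which the objective is constant. We prove a converse for the maximum cut relaxation with real weights on $n$ vertices. Every relatively open semialgebraic subset of a ball occurs as an affine section of the set of nonoptimal local minima in such a face, at a rank within an additive constant (depending on the subset) of $n/2$. We also show that deciding whether a nonoptimal local minimum exists is $\exists\forall\mathbb R$-complete, and that testing a given point for local minimality is $\forall\mathbb R$-hard. Both complexity results hold for every efficiently computable choice of rank with $n^\varepsilon\le r\le n/2-n^\varepsilon$. The factor $1/2$ is best possible, since both problems are known to be easy for $r>n/2$.

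**Key words.** Semidefinite programming – Low-rank matrices – Local minima – Maximum cut – Semialgebraic sets – Computational complexity

## 1. Introduction

We consider the maximum cut relaxation

$$\text{SDP}\qquad \min\{C\bullet X: X\in\mathcal E_n\},\qquad \mathcal E_n:=\{X\in\mathcal S^n:\ \operatorname{diag}(X)=\mathbf 1,\ X\succeq0\},$$

together with its low-rank restriction and the factored form of that restriction,

$$\text{LRSDP}_r\qquad \min\{C\bullet X: X\in\mathcal E_n,\ \operatorname{rank}(X)\le r\},$$

$$\text{NSDP}_r\qquad \min\{C\bullet RR^T: R\in\mathbb R^{n\times r}\text{ has unit rows}\}.$$

Here $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $C\bullet X=\operatorname{tr}(CX)$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean or Frobenius, and the entries of $C$ may have either sign. A local minimum is *spurious* if it is not global, and $\operatorname{Sp}_r(C)$ denotes the set of spurious local minima of LRSDP$_r$. A face of $\mathcal E_n$ is *flat* if $C\bullet X$ is constant on it.

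The algorithm of Burer and Monteiro [6] works with NSDP$_r$ for $r$ about $\sqrt{2n}$, which preserves the optimal value by results of Barvinok [2] and Pataki [11]. Two theorems describe the local minima it may meet. The first specializes Proposition 2.3 and Theorem 3.4 of [7].

**Theorem 1.1.** *A feasible $R$ is a local minimum of NSDP$_r$ exactly when $RR^T$ is a local minimum of LRSDP$_r$. If $r(r+3)/2>n$, each point of $\operatorname{Sp}_r(C)$ lies in the relative interior of a flat face of positive dimension.*

The second combines results of Boumal, Voroninski and Bandeira [5, Corollary 5.11] and of O'Carroll, Srinivas and Vijayaraghavan [10, Theorem 1].

**Theorem 1.2.** *If $r>n/2$, every local minimum of LRSDP$_r$ solves SDP. If $2\le r\le n/2$, then $\operatorname{Sp}_r(C)\ne\emptyset$ for some $C$.*

Between $\sqrt{2n}$ and $n/2$, the matrices $C$ with $\operatorname{Sp}_r(C)\neq\emptyset$ form a set of measure zero [5]. The lower end of this range is essentially sharp [15]. There are also sufficient conditions on an individual $C$ that exclude spurious minima (for example, see [12, 16]). These results leave two questions. Can Theorem 1.1 be sharpened to say which parts of a flat face consist of local minima? Can the exceptional matrices $C$ be recognized?

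Two restrictions are automatic. The set $\operatorname{Sp}_r(C)$ is semialgebraic, by the Tarski–Seidenberg theorem. It also meets each flat face consisting of matrices of rank at most $r$ in a relatively open set, because a feasible point close enough to a local minimum and of equal value is again a local minimum. We show that, on affine sections of flat faces, there are no other restrictions, even at ranks $n/2-O(1)$.

In Section 2, we collect some facts about unit vectors, including a way to simulate a squared linear constraint by a linear cost. In Section 3, we associate a matrix $C$ with any relatively open semialgebraic set $U\subseteq[-1,1]^d$. In Section 4, we prove that the projection of $\operatorname{Sp}_r(C)$ onto $d$ entries of $X$ is exactly $U$, and that the part of $U$ in a ball is an affine section of $\operatorname{Sp}_r(C)$. In Section 5, we deduce the complexity results for $n^\varepsilon\le r\le n/2-n^\varepsilon$. Section 6 treats nonnegative weights, with $n/4$ in place of $n/2$, and the augmented Lagrangian algorithm of [7].

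The closest earlier work is [10], from which we take the use of nearly $r$ antipodal pairs of vectors to obstruct descent. A related obstruction appears in an example of Bhojanapalli et al. [3] for penalty formulations. Those papers exhibit particular bad points, whereas our results require control of all local minima of an instance. For general polynomial problems, Murty and Kabadi [9] proved hardness of testing local minimality, and Ahmadi and Zhang [1] proved NP-hardness of deciding whether a local minimum exists. As they do, we use squared variables to hide a cone constraint. The form of our main theorem is inspired by Mnëv's universality theorem [8]. We know of no earlier universality or hardness result for the local minima of NSDP$_r$ above the Barvinok–Pataki rank.

## 2. Some Facts Concerning Unit Vectors

By a *cost* on a list of unit vectors we mean an affine function of their Gram matrix $X$. Since $X_{11}=1$, every cost can be written as $C\bullet X$.

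The first lemma is a version of the familiar fact that the factorization is harmless when there are enough spare dimensions.

**Lemma 2.1.** *Let $V\in\mathbb R^{N\times r}$ and $A,A^*\in\mathbb R^{N'\times r}$, where $N\ge0$ and $r\ge N+2N'$. There is a continuous path $A_t$, $t\in[0,1]$, with $A_0=A$ and*

$$A_tV^T=(1-t)AV^T+tA^*V^T,\qquad A_tA_t^T=(1-t)AA^T+tA^*A^{*T}.$$

*In particular, if a cost on the rows of $V$ and $A$ is minimized over $A$ with $V$ fixed, every local minimum is global.*

*Proof.* Write $A=K+L$ and $A^*=K^*+L^*$, where the rows of $K,K^*$ lie in the row space of $V$ and those of $L,L^*$ are orthogonal to it. Choose $T$ with $N'$ orthonormal rows orthogonal to the rows of $V$ and $A$, and put

$$A_t=\big[(1-t)K+tK^*\big]+\sqrt{1-t}\,L+\big[tL^*L^{*T}+t(1-t)(K-K^*)(K-K^*)^T\big]^{1/2}T.$$

The three summands have mutually orthogonal row spaces, and expanding gives both identities. If $A$ and $A^*$ have unit rows, so does $A_t$, and any cost is affine in $t$ along the path. □

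The next lemma shows that auxiliary vectors can impose the penalty $\ell^2$, with exact leading coefficient, for any affine function $\ell$. Part (b) says that these vectors never obstruct a motion of the original ones. All rows of $V$, $V^j$, $A$ and $A^j$ in the statement are unit vectors in $\mathbb R^r$.

**Lemma 2.2.** *Let $\ell$ be an affine function on $\mathcal E_N$, $N\ge 2$, and let $m$ be the least power of $4$ with $m\ge N^2$. There exist a cost $G(V,A)$ on $N+3m$ vectors and a convex function $\varphi\ge0$, vanishing only at $0$ and satisfying $\varphi(t)/t^2\to1$ as $t\to0$, such that for every $r\ge N+6m$:*

*(a) $\min_A G(V,A)=\varphi(\ell(VV^T))$ for every $V$;*

*(b) if $A$ minimizes $G(V,\cdot)$ and $V^j\to V$, there are minimizers $A^j$ of $G(V^j,\cdot)$ with $A^j\to A$.*

*If $\ell$ is rational, then $G$ is rational and computable in polynomial time.*

*Proof.* Write $\ell(X)=\alpha_0+\sum_{i<j}\alpha_{ij}X_{ij}$ and set $\gamma=1+\max|\alpha_{ij}|$. Denote the rows of $V$ by $v_i$. Let $Y\in\mathbb R^{m\times r}$ have the rows $\gamma v_i+(\alpha_{ij}/\gamma)v_j$ for $i<j$, followed by copies of $v_1$. Its rows satisfy $0<\|y_a\|<\gamma+1$, and $\|Y\|^2=\beta+2\ell$ for a constant $\beta$. Define

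$$\kappa=\sqrt m(\gamma+1)+|\beta|,\qquad \nu=\kappa+\frac{\beta}{4\kappa},\qquad \rho=\frac1{\sqrt m}\Big(\kappa-\frac\beta{4\kappa}\Big).$$

Then $\nu>0$, $\rho\ge\gamma+1$, and $\|Y\|^2+m\rho^2=\nu^2+2\ell$. Let $O$ be the normalized Sylvester–Hadamard matrix of order $m$, which is orthogonal with entries $\pm1/\sqrt m$.

Split $A$ into three $m\times r$ blocks $A_1,A_2,A_3$, and put

$$M=\tfrac12(A_1+A_2),\qquad D=\tfrac12(A_1-A_2),\qquad \Gamma=\langle M,Y\rangle+\rho\langle D,O^TA_3\rangle.$$

Since $\|M\|^2+\|D\|^2=m=\|A_3\|^2$, the Cauchy–Schwarz inequality gives $\Gamma\le\sqrt{m(\nu^2+2\ell)}$. Equality holds exactly when

$$M=\tau Y,\qquad OD=\tau\rho A_3,\qquad\text{where }\tau:=\sqrt{m/(\nu^2+2\ell)}.\tag{1}$$

As $\tau\le1/\rho$, the matrix $\Delta:=\operatorname{Diag}(1-\tau^2\|y_a\|^2)$ is positive definite. Every diagonal entry of $O\Delta O^T$ equals $\operatorname{tr}(\Delta)/m=\tau^2\rho^2$. Hence a matrix $D$ with rows $d_a$ determines, through (1), a matrix $A$ with unit rows if and only if

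$$\langle d_a,y_a\rangle=0\ \ \forall a,\qquad \operatorname{diag}(E)=\operatorname{diag}(OEO^T)=0,\qquad\text{where }E:=DD^T-\Delta.\tag{2}$$

One solution is

$$D=\Delta^{1/2}T,\quad\text{where }T\text{ has orthonormal rows orthogonal to those of }V.\tag{3}$$

Thus (a) holds with

$$G=2\nu^2(\nu^2+\ell)-\frac{2\nu^3}{\sqrt m}\Gamma,\qquad \varphi(t)=2\nu^2\big(\nu^2+t-\nu\sqrt{\nu^2+2t}\big)=\nu^2\big(\sqrt{\nu^2+2t}-\nu\big)^2.$$

The function $\varphi$ has the stated properties on $(-\nu^2/2,\infty)$, which contains all values of $\ell$. The rationality claim holds because $\sqrt m$ is an integer.

To prove (b), let $D$ satisfy (2), fix $\epsilon\in(0,1)$, and mark quantities associated with $V^j$ by a superscript. Form $\tilde D^j$ by projecting each $d_a$ onto $(y_a^j)^\perp$. Since $y_a\ne0$, we have $\tilde D^j\to D$, and so

$$K^j:=\Delta^j+(1-\epsilon)\big(E-\tilde D^j(\tilde D^j)^T\big)\ \to\ \epsilon\Delta\succ0.$$

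For large $j$, set $D^j=\sqrt{1-\epsilon}\,\tilde D^j+(K^j)^{1/2}T^j$, where $T^j$ has $m$ orthonormal rows orthogonal to those of $V^j$ and $D$. Then $D^j(D^j)^T-\Delta^j=(1-\epsilon)E$, and $D^j$ satisfies (2) for $V^j$. Moreover,

$$\limsup_j\|D^j-D\|\le(1-\sqrt{1-\epsilon})\|D\|+\sqrt{\epsilon\operatorname{tr}\Delta}.$$

Since $\epsilon$ is arbitrary, the distance from $A$ to the set of minimizers of $G(V^j,\cdot)$ tends to zero. □

Finally, we need vectors that can move freely near the origin.

**Lemma 2.3.** *The map taking three unit vectors in $\mathbb R^r$ to their average is open at every triple with average zero.*

*Proof.* Three unit vectors with sum zero do not all lie on one line through the origin. Their tangent spaces therefore span $\mathbb R^r$, and the map is a submersion there. □

## 3. Construction of the Cost Matrix

Let $\mathbb I=[-1,1]$. For a real polynomial $q(x,y)$ in $d+d'$ variables, define

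$$U_q:=\{x\in\mathbb I^d:\ q(x,y)>0\ \ \forall\,y\in\mathbb I^{d'}\}.$$

The following normal form is obtained by standard manipulations.

**Lemma 3.1.** *Every relatively open semialgebraic subset of $\mathbb I^d$ equals $U_q$ for some $q$. For every $q$, there exist an integer $s$, matrices $L_1,\dots,L_d\in\mathcal S^s$ and a finite set $\mathcal B\subset\mathcal S^s$ such that*

$$\mathbb I^d\setminus U_q=\big\{(w^TL_1w,\dots,w^TL_dw):\ \|w\|=1,\ w^TBw=0\ \ \forall B\in\mathcal B\big\}.\tag{4}$$

*For rational $q$ of bounded degree, these matrices are rational and computable in polynomial time.*

*Proof.* By the finiteness theorem [4, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities. So the complement of the given set has the form $\bigcup_i\{x\in\mathbb I^d:p_{ij}(x)\ge0,\ j=1,\dots,d'\}$. After scaling so that $|p_{ij}|\le1$ on $\mathbb I^d$, we may take $q=\prod_i\sum_j(p_{ij}(x)-y_j^2)^2$.

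Now let $q$ have coefficients $q_\alpha$. Introduce slack variables and the equations $x_j^2+\tilde x_j^2=1$ and $y_j^2+\tilde y_j^2=1$. Introduce a variable $z_\alpha$ for each monomial of degree at most $\deg q$, defined recursively by $z_0=1$ and by multiplying an earlier $z_{\alpha'}$ by one coordinate of $(x,y)$. Finally, add a variable $t$ and the equation $\sum q_\alpha z_\alpha+t^2=0$.

Let $z$ collect all these variables. The equations have degree at most two, and the $x$-parts of their solutions form $\mathbb I^d\setminus U_q$. Every solution satisfies $1+\|z\|^2\le K:=1+\dim z+\sum|q_\alpha|$.

Put $w=(w_0,w',w'')$, with $w_0$ and $w''$ scalars. Homogenize each equation to degree two by substituting $z=w'/w_0$, and add the equation $Kw_0^2-\|w\|^2=0$. These quadratic forms make up $\mathcal B$. A unit solution $w$ has $w_0^2=1/K$ and gives a solution $z$. Conversely, every solution $z$ arises in this way for a suitable $w''$. Lastly, $x_j$ equals $Kw_0$ times the corresponding entry of $w'$, which defines $L_j$. □

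Fix $U=U_q$ and matrices satisfying (4). The first $N=d+1+s^2+3(s+2)$ rows of $R$ will be called *base vectors* and form the matrix $V$. They are, in order:

- vectors $f_0,f_1,\dots,f_d$;
- vectors $e_{ab}$ for $1\le a,b\le s$;
- $s+2$ triples, whose averages we denote by $g,p,\omega_1,\dots,\omega_s$.

Define $x\in\mathbb I^d$, $W\in\mathbb R^{s\times s}$ and $\Omega\succeq0$ by

$$x_j=\langle f_0,f_j\rangle,\qquad W_{ab}=\langle g,e_{ab}\rangle,\qquad \Omega_{ab}=\langle\omega_a,\omega_b\rangle.$$

Thus $x=\pi(RR^T)$, where $\pi(X):=(X_{12},\dots,X_{1,d+1})$. Let $\Lambda$ be the following list of linear functions $\ell$ of $VV^T$, with weights $c_\ell$:

$$\begin{array}{ll}c_\ell=3:& W_{ab}-\Omega_{ab}\ \ (1\le a,b\le s),\qquad \operatorname{tr}\Omega-\langle p,f_0\rangle;\\[3pt] c_\ell=1:& 2\langle p,f_j\rangle-L_j\bullet\Omega\ \ (1\le j\le d),\qquad B\bullet\Omega\ \ (B\in\mathcal B),\\ &\langle e_{ab},e_{a'b'}\rangle\ \ ((a,b)\ne(a',b')).\end{array}$$

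For each $\ell\in\Lambda$, append a separate block $A_\ell$ of $3m$ rows, with $G_\ell$ and $\varphi_\ell$ given by Lemma 2.2. We call the block *relaxed* if it minimizes $G_\ell(V,\cdot)$.

Set $c=N+6m|\Lambda|$, and let $r\ge c$ and $n\ge2r+c$. Append $k:=r-s^2$ pairs of rows $h_i,h_i'$, and then enough unused rows to reach a total of $n$. The matrix $C$ is defined by

$$C\bullet RR^T=3\|p\|^2+\sum_{\ell\in\Lambda}c_\ell\,G_\ell(V,A_\ell)+3\sum_{i=1}^k\|h_i+h_i'-g\|^2-\|g\|^2.\tag{5}$$

Informally, only the last term rewards motion. The pairs can follow any small motion of a nonzero $g$ at no cost, but at $g=0$ they resist motion in $k$ of the $r$ dimensions. Whether $g$ can escape through the remaining $s^2$ dimensions will depend on $x$.

The function

$$P(V):=3\|p\|^2+\sum_{\ell\in\Lambda} c_\ell\,\varphi_\ell(\ell(VV^T))$$

is nonnegative and convex in $VV^T$. Since $\|g\|\le1$,

$$C\bullet RR^T\ \ge\ P(V)+3\sum_i\|h_i+h_i'-g\|^2-\|g\|^2\ \ge\ -1,\tag{6}$$

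and the first inequality is tight exactly when all blocks are relaxed. Also, $h_i+h_i'=g$ holds exactly when

$$h_i,\,h_i'=\tfrac12g\pm\sqrt{1-\|g\|^2/4}\;u_i\quad\text{for a unit vector }u_i\perp g.\tag{7}$$

So the value $-1$ is attained: take $g$ and the $e_{ab}$ orthonormal, take $p=\omega_a=0$, relax the blocks, and use (7). As (6) remains valid for factors with more than $r$ columns, $-1$ is also the optimal value of SDP.

Let $F$ be the subset of $\mathcal E_n$ on which $\|g\|^2$, $\|p\|^2$, all $G_\ell$ and all $\|h_i+h_i'-g\|^2$ vanish. These are nonnegative affine functions on $\mathcal E_n$, so $F$ is a flat face, of value $0$. Explicitly, $RR^T\in F$ if and only if

$$g=p=\omega_1=\dots=\omega_s=0,\quad\text{the }e_{ab}\text{ are orthonormal},\quad\text{all blocks are relaxed},\quad h_i'=-h_i\ \ \forall i.\tag{8}$$

## 4. Local Minima Universality

We now analyze the local minima of (5). By Theorem 1.1, we may work with NSDP$_r$. The first result confines all spurious minima to $F$.

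**Proposition 4.1.** *If $R$ is a local minimum, then $C\bullet RR^T=-1$ or $RR^T\in F$.*

*Proof.* Applying Lemma 2.1 to each block and each pair, we see that all blocks are relaxed and (7) holds. The value of $R$ is therefore $\Phi(V):=P(V)-\|g\|^2$, which is a convex function of $VV^T$.

Suppose that $g\neq0$ and $\Phi(V)>-1$. Choose $V^*$ with $\Phi(V^*)=-1$. Lemma 2.1, with no fixed rows, gives a path $V_t$ starting at $V$ with $V_tV_t^T=(1-t)VV^T+tV^*V^{*T}$. By convexity, $\Phi(V_t)<\Phi(V)$ for $t>0$. Let $g_t$ be the corresponding average, and let $u_i(t)$ be the normalized projection of $u_i$ onto $g_t^\perp$. Because $g\ne0$, we have $u_i(t)\to u_i$ as $t\to0$. Using (7) for the pairs and Lemma 2.2(b) for the blocks, we obtain feasible points of smaller value converging to $R$. This is a contradiction.

Suppose next that $g=0$ and $P(V)>0$. Use the same construction with $V^*$ taken from a point satisfying (8). Since $\|g\|^2$ is linear in the Gram matrix, $g_t=0$ for all $t$, so the pairs can stay fixed. Again $\Phi(V_t)<\Phi(V)$, and Lemma 2.2(b) gives a contradiction.

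Thus either $\Phi(V)=-1$, or $g=0$ and $P(V)=0$. In the second case $RR^T\in F$. □

Near $F$, the function $P$ is governed by the quadratic form

$$Q(W,\Omega,p):=3\|W-\Omega\|^2+3(\operatorname{tr}\Omega-\langle p,f_0\rangle)^2+3\|p\|^2+\sum_{j=1}^d(2\langle p,f_j\rangle-L_j\bullet\Omega)^2+\sum_{B\in\mathcal B}(B\bullet\Omega)^2.$$

The set $U$ enters through the equality case of the following inequality.

**Lemma 4.2.** *Fix unit vectors $f_0,\dots,f_d$ and let $x_j=\langle f_0,f_j\rangle$. Then $Q(W,\Omega,p)\ge\|W\|^2$ for all $W$, all $p$ and all $\Omega\succeq0$. If $x\in U$, the inequality is strict whenever $W\ne0$. If $x\notin U$, there is a unit vector $w$ with $Q(3ww^T,2ww^T,f_0)=9$.*

*Proof.* Using $\|\Omega\|\le\operatorname{tr}\Omega$, $\langle p,f_0\rangle\le\|p\|$ and the Cauchy–Schwarz inequality, we get

$$\|W\|\le\|W-\Omega\|+\|\Omega\|\le\|W-\Omega\|+(\operatorname{tr}\Omega-\langle p,f_0\rangle)+\|p\|\le\sqrt Q.$$

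Suppose equality holds throughout with $W\ne0$, and scale so that $\|W\|=3$. Equality in the last step forces each of the three summands to equal $1$, and the last two sums in $Q$ to vanish. Equality in the middle step gives $\langle p,f_0\rangle=\|p\|=1$ and $\|\Omega\|=\operatorname{tr}\Omega=2$. Hence $p=f_0$ and $\Omega=2ww^T$ for a unit vector $w$. The vanishing sums now say that $x_j=w^TL_jw$ and $w^TBw=0$, so $x\notin U$ by (4).

Conversely, if $x\notin U$, take $w$ from (4) and substitute. □

**Proposition 4.3.** *If $RR^T\in F$ and $\pi(RR^T)\notin U$, then $R$ is not a local minimum.*

*Proof.* Suppose that it is. Take $w$ from Lemma 4.2 and put $\hat g=3\sum_{a,b}w_aw_be_{ab}$, so that $\|\hat g\|=3$.

By (8), the unit vectors $u_i:=h_i=-h_i'$ can be changed arbitrarily without leaving $F$. A sufficiently small change preserves local minimality, since it preserves the value. We may therefore assume that the $e_{ab}$ and $u_i$ together form a basis of $\mathbb R^r$, and that $\langle\hat g,u_1\rangle\ne0$. Define $g^*$ by

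$$\langle g^*,e_{ab}\rangle=3w_aw_b\quad\forall a,b,\qquad\langle g^*,u_i\rangle=0\quad\forall i.$$

Its orthogonal projection onto the span of the $e_{ab}$ is $\hat g$, and $g^*\ne\hat g$. Hence $\|g^*\|>3$.

For small $\theta>0$, keep the $f_j$ and $e_{ab}$ fixed and move the triples so that

$$g=\theta g^*,\qquad p=\theta f_0,\qquad \omega_a=\sqrt{2\theta}\,w_af_0.$$

Define the pairs by (7), with the same $u_i$, and relax the blocks. By Lemmas 2.3 and 2.2(b), this can be done so that the resulting points converge to $R$ as $\theta\to0$.

We now have $(W,\Omega,p)=\theta(3ww^T,2ww^T,f_0)$. Every $\ell\in\Lambda$ is $O(\theta)$ and the $e_{ab}$ remain orthonormal, so $P=Q+o(\theta^2)=9\theta^2+o(\theta^2)$. The objective value is therefore $(9-\|g^*\|^2)\theta^2+o(\theta^2)$. This is negative for small $\theta$, a contradiction. □

**Proposition 4.4.** *Suppose that $\bar R\bar R^T\in F$ and $\pi(\bar R\bar R^T)\in U$. Suppose also that the rows $\bar h_1,\dots,\bar h_k$ are orthogonal to all $\bar e_{ab}$ and have Gram matrix $\succeq\frac12I$. Then there is $\eta>0$ such that*

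$$C\bullet RR^T\ge\eta\|g\|^2\quad\text{for all feasible }R\text{ near }\bar R.\tag{9}$$

*In particular, $\bar R$ is a spurious local minimum.*

*Proof.* We claim that there is $\delta\in(0,\frac12]$ such that $Q\ge(1+\delta)\|W\|^2$ for all $W$, $p$ and $\Omega\succeq0$, whenever the $f_j$ are near the $\bar f_j$. Otherwise, by homogeneity, there would be a sequence with $f_j\to\bar f_j$, $\|W\|=1$ and $Q\to1$. The terms $3\|W-\Omega\|^2$ and $3\|p\|^2$ keep $\Omega$ and $p$ bounded, and a limit point contradicts Lemma 4.2.

Fix $\epsilon\in(0,1)$. All $\ell\in\Lambda$ vanish at $\bar R$, so $P\ge(1-\epsilon)Q$ near $\bar R$. The unit vector $u_i:=(h_i-h_i')/\|h_i-h_i'\|$ is close to $\bar h_i$ and orthogonal to $h_i+h_i'$, whence

$$\|h_i+h_i'-g\|^2\ge\langle g,u_i\rangle^2.$$

Since $k=r-s^2$, the hypotheses imply $\sum\bar e_{ab}\bar e_{ab}^T+2\sum\bar h_i\bar h_i^T\succeq I$. By continuity, $\|W\|^2+2\sum\langle g,u_i\rangle^2\ge(1-\epsilon)\|g\|^2$ near $\bar R$. Combining these estimates with (6), and using $2(1+\delta)\le3$, we obtain

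$$C\bullet RR^T+\|g\|^2\ge(1-\epsilon)(1+\delta)\|W\|^2+3\sum_i\langle g,u_i\rangle^2\ge(1-\epsilon)^2(1+\delta)\|g\|^2.$$

For small $\epsilon$, this gives (9). □

We can now prove the converse of Theorem 1.1. Let $\mathbb B=\{x\in\mathbb R^d:\|x\|\le\frac12\}$.

**Theorem 4.5.** *Let $U$ be a relatively open semialgebraic subset of $[-1,1]^d$. There is an integer $c$ such that, for all $r\ge c$ and $n\ge2r+c$, some $C\in\mathcal S^n$ has the following properties:*

*(i) SDP and LRSDP$_r$ have optimal value $-1$, and every spurious local minimum has value $0$;*

*(ii) $\{(X_{12},\dots,X_{1,d+1}):X\in\operatorname{Sp}_r(C)\}=U$;*

*(iii) there is an injective affine map $\iota$ from $\mathbb B$ into the relative interior of a flat face such that each $\iota(x)$ has rank $r$, and $\iota(x)\in\operatorname{Sp}_r(C)$ if and only if $x\in U$.*

*Proof.* Take $C$ from (5). Statement (i) follows from Section 3 and Proposition 4.1.

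Propositions 4.1 and 4.3 give $\pi(\operatorname{Sp}_r(C))\subseteq U$. Conversely, given $x\in U$, choose unit vectors with $\langle f_0,f_j\rangle=x_j$. Complete them to a point satisfying (8) in which the $e_{ab}$ and $h_i$ form an orthonormal basis. Proposition 4.4 applies, and (ii) follows.

For (iii), extend orthonormal vectors $e_{ab}$ by $o_1,\dots,o_k$ to an orthonormal basis of $\mathbb R^r$. Define a point $R^0$ satisfying (8) as follows. Take $f_j=o_{j+1}$ for $0\le j\le d$, take $h_i=-h_i'=o_i$, and relax each block using (1) and (3). Place the triples, the rows of each $T$ and the unused rows in the span of $o_{d+2},\dots,o_k$.

For $x\in\mathbb B$, let $J_x$ be the invertible linear map that sends $o_1$ to $\sqrt{1-\|x\|^2}\,o_1+\sum_jx_jo_{j+1}$ and fixes the other basis vectors. Put $R^x=R^0J_x^T$. The only entries of $VV^T$ that change are $\langle f_0,f_j\rangle=x_j$, and these occur in no $\ell\in\Lambda$. In each block, therefore, $\tau$, $\Delta$ and $D$ are unchanged, $Y$ becomes $YJ_x^T$, and (1) and (3) still hold. So $R^x$ is feasible and satisfies (8).

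The rows $h_i$ of $R^x$ are orthogonal to the $e_{ab}$, and their Gram matrix has least eigenvalue $1-\|x\|\ge\frac12$. By Propositions 4.3 and 4.4, the matrix

$$\iota(x):=R^x(R^x)^T=R^0J_x^TJ_x(R^0)^T$$

belongs to $\operatorname{Sp}_r(C)$ exactly when $x\in U$. The map $\iota$ is affine because $J_x^TJ_x=I+\sum_jx_j(o_1o_{j+1}^T+o_{j+1}o_1^T)$, and it is injective because $\pi(\iota(x))=x$.

Finally, all $\iota(x)$ have the same range, of dimension $r$. The minimal face of $\mathcal E_n$ containing a matrix depends only on its range (see [7, Section 3]). Hence all $\iota(x)$ lie in the relative interior of one face, which is contained in $F$ and so is flat. □

Every relatively open semialgebraic subset of $\mathbb B$ has the form $U\cap\mathbb B$ with $U$ as in the theorem. So the two automatic restrictions noted in the introduction characterize the sets that can occur in (iii). For example, a single segment inside a flat face can enter and leave $\operatorname{Sp}_r(C)$ any prescribed number of times. Taking $n=2r+c$ gives $r=n/2-c/2$, and Theorem 1.2 shows that only the additive constant could be improved.

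## 5. Complexity of Recognizing Local Minima

The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible in polynomial time to deciding real first-order sentences with the indicated quantifier blocks. They contain coNP and $\Sigma_2^p$, respectively. We use the following result of Schaefer and Štefankovič [13, Corollary 1.3 and Section 2.3]. For integer polynomials $q$ of degree at most a suitable absolute constant, deciding

$$\exists x\in\mathbb I^d\ \ \forall y\in\mathbb I^{d'}:\quad q(x,y)>0\tag{10}$$

is $\exists\forall\mathbb R$-complete, and the version without $x$ is $\forall\mathbb R$-complete.

The Boolean hardness of (10) can also be seen directly. Let $\psi(x,y)$ be a 3-CNF formula with $M$ clauses in $\pm1$ variables. Let $q_0$ be the multilinear cubic that counts violated clauses, and put $q=q_0-M\sum_j(1-x_j^2)$. On the cube we have $|\partial q_0/\partial x_j|\le M$. So if $\hat x$ is a nearest vertex to $x$, then $q(x,y)\le q_0(\hat x,y)$, with equality for $x=\hat x$. Since $q_0(\hat x,\cdot)$ is minimized at a vertex, (10) is equivalent to $\exists x\,\forall y\,\neg\psi$, which is $\Sigma^p_2$-complete to decide [14].

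**Theorem 5.1.** *Fix $\varepsilon>0$. Let $r(n)$ be an integer function, computable in time polynomial in $n$, with $n^\varepsilon\le r(n)\le n/2-n^\varepsilon$ for all large $n$. Then the following statements hold:*

*(i) given a rational $C\in\mathcal S^n$, deciding whether NSDP$_{r(n)}$ has a spurious local minimum is $\exists\forall\mathbb R$-complete, and in particular $\Sigma_2^p$-hard;*

*(ii) given also a rational feasible $R$, deciding whether $R$ is a local minimum is $\forall\mathbb R$-hard, and in particular coNP-hard.*

*Proof.* The property in (i) says that there exist feasible $R,R'$ and a radius $\delta>0$ such that $R'$ has smaller value than $R$, while no feasible point within distance $\delta$ of $R$ does. This is an $\exists\forall$ sentence of polynomial size.

Given an instance of (10), carry out the construction of Section 3 for $U=U_q$. The number $c$ is polynomially bounded, so we can choose a polynomially bounded $n$ with $r(n)\ge c$ and $n\ge2r(n)+c$. By Lemmas 2.2 and 3.1, $C$ is computable in polynomial time. By Theorem 4.5(ii), a spurious local minimum exists exactly when $U_q\ne\emptyset$, which is (10).

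For (ii), let $d=1$ and let $q$ be independent of $x$. The point $R^0$ in the proof of Theorem 4.5 is a local minimum exactly when $q>0$ on $\mathbb I^{d'}$. It remains to choose $R^0$ rational. Use the standard basis of $\mathbb R^r$, and realize each triple in four spare coordinates as

$$(1,0,0,0),\qquad \tfrac12(-1,1,1,1),\qquad \tfrac12(-1,-1,-1,-1).$$

In each block, $Y$, $\tau=\sqrt m/\nu$ and $\Delta$ are then rational. A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, as one sees from the binary expansion of $ab$. We can therefore realize (3) by rational rows $d_a$ supported on disjoint sets of spare coordinates. Only polynomially many coordinates are needed, and we choose $n$ large enough to provide them. □

For $r>n/2$, Theorem 1.2 makes both problems easy. The answer to (i) is always negative, and by duality $R$ is a local minimum exactly when $C-\operatorname{Diag}(\operatorname{diag}(CRR^T))\succeq0$. Theorem 5.1 thus locates the transition up to an additive $n^\varepsilon$. We do not settle the ranks inside that window.

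The theorem covers the ranks near $\sqrt{2n}$ used in [7]. At those ranks, unless the polynomial hierarchy collapses, neither the presence nor the absence of spurious local minima can always be certified by a short, efficiently checkable proof. The difficulty does not come from solving SDP, since our instances have an explicit optimal solution.

## 6. Nonnegative Weights and the Augmented Lagrangian

Negative weights can be removed at the price of doubling $n$. We may assume that $C$ has zero diagonal, since the diagonal only shifts the objective by a constant.

**Proposition 6.1.** *Let $r\ge3$, let $C\in\mathcal S^n$ have zero diagonal, and put $K=(1+2\sum_{i,j}|C_{ij}|)(I+\mathbf 1\mathbf 1^T)$. The matrix*

$$C'=\frac14\begin{pmatrix}K+C&K-C\\K-C&K+C\end{pmatrix}$$

*has positive entries. The local minima of NSDP$_r$ for $C'$ are exactly the matrices $\binom{R}{-R}$ with $R$ a local minimum for $C$, and corresponding points have equal value.*

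*Proof.* Write a feasible point as $\binom{S+T}{S-T}$. The rows satisfy $s_i\perp t_i$ and $\|s_i\|^2+\|t_i\|^2=1$, and the value is $K\bullet SS^T+C\bullet TT^T$.

Suppose $S\ne0$. Replace $s_i$ by $\sqrt{1-\theta}\,s_i$ and $t_i$ by $t_i\pm\sqrt\theta\,\|s_i\|z_i$, where $z_i$ is a unit vector orthogonal to both. With independent uniform signs, the expected change in value is $-\theta K\bullet SS^T<0$. So every local minimum has $S=0$, and then $T$ must be a local minimum for $C$.

Conversely, for small $S$, let $\hat T$ be $T$ with normalized rows. Then

$$|C\bullet TT^T-C\bullet\hat T\hat T^T|\le\sum_{i,j}|C_{ij}|(\|s_i\|^2+\|s_j\|^2)\le K\bullet SS^T.$$

The value is thus at least $C\bullet\hat T\hat T^T$, so local minima for $C$ give local minima for $C'$. □

After padding with unused rows, Theorem 4.5(ii) therefore holds with nonnegative weights for $n\ge4r+2c$. Likewise, Theorem 5.1 holds with nonnegative weights for $n^\varepsilon\le r(n)\le n/4-n^\varepsilon$.

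Our last result shows that the minima of Proposition 4.4 are also local minima of the augmented Lagrangian

$$\mathcal L_{y,\sigma}(R)=(C+\operatorname{Diag}y)\bullet RR^T+\frac\sigma2\|\operatorname{diag}(RR^T)-\mathbf 1\|^2.$$

**Proposition 6.2.** *Let $C$ be given by (5). There is $y\in\mathbb R^n$ such that each $\bar R$ satisfying the hypotheses of Proposition 4.4 is a local minimum of $\mathcal L_{y,\sigma}$ on $\mathbb R^{n\times r}$ for all $\sigma$ above a threshold depending on $\bar R$.*

*Proof.* Write $g=R^T\xi$ with $\xi\in\mathbb R^n$ fixed. The minimum of $(C+\xi\xi^T)\bullet X$ over $\mathcal E_n$ is $0$. By strong duality, there is $y$ with $\mathbf 1^Ty=0$ and $H:=C+\xi\xi^T+\operatorname{Diag}y\succeq0$.

For $R$ near $\bar R$, let $\hat R$ be $R$ with normalized rows. Then $\|R-\hat R\|\le v:=\|\operatorname{diag}(RR^T)-\mathbf 1\|$. By (9), we have $\|H^{1/2}\hat R\|^2\ge(1+\eta)\|\hat R^T\xi\|^2$. Hence, for a constant $\kappa$,

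$$\|R^T\xi\|\le(1+\eta)^{-1/2}\|H^{1/2}R\|+\kappa v.$$

Squaring gives $\|R^T\xi\|^2\le\|H^{1/2}R\|^2+(1+1/\eta)\kappa^2v^2$. Thus $\mathcal L_{y,\sigma}(R)\ge0=\mathcal L_{y,\sigma}(\bar R)$ whenever $\sigma\ge2(1+1/\eta)\kappa^2$. □

Since $\bar R$ is feasible, the usual multiplier update leaves $y$ unchanged, and the unperturbed algorithm can remain at $\bar R$ forever. In contrast, when $r(r+1)/2>n+1$, Lemma 5.2 of [7] shows that no matrix of rank $r$ is a local minimum after adding $\mu\det(R^TR)$, for any $\mu>0$. So an arbitrarily small determinant term removes all of these traps, although deciding whether they are present is $\exists\forall\mathbb R$-hard.
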